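# Communication Efficient Secret Sharing with Private Coins against an Omniscient Adversary

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dealer shares a secret of $N$ symbols among $n$ parties so that any $z\ge1$ of them learn nothing. A user decodes from one message of each of $d\ge k$ parties. An adversary who knows every share controls $t\ge1$ of these messages. With deterministic responses, each party must send $N/(d-2t-z)$ symbols. We ask what changes when the parties toss private coins and the adversary does not see the honest responses.

For fixed $n$, a small constant error probability and fields of size polynomial in $N$, the cost falls to $(1+o(1))N/(d-t-z)$, with shares of minimum size. Our main results concern the excess over $N/(d-t-z)$. For linear schemes, the least excess is $\Theta(N^{z/(z+1)})$ when the shares have minimum size and $\Theta(\sqrt N)$ when their size is unrestricted. For $k>2t+2z$, we prove that there are nonlinear schemes with shares of minimum size and excess only $O(\log N)$. In these schemes, a false secret that passes one test reveals to the user the key of a larger test.

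## I. Introduction

Communication efficient secret sharing [2]–[4] lets a user download less from each party when more parties respond. Bitar and Jaggi [1] studied this problem when $t$ parties are malicious. If the adversary has limited knowledge of the shares, hashes prepared by the dealer expose the malicious parties, and each of them costs as much as one straggler. If the adversary is omniscient, it knows these hashes too. Each malicious party then costs two stragglers, in capacity and in download.

In [1], an honest response is a fixed function of a share. An adversary who knows what is stored therefore knows what is sent. These are different kinds of knowledge, and a party can separate them by tossing a coin. Which of them causes the doubled download?

We show that knowledge of the shares alone affects the download only in lower order terms, and we study the size of these terms. The difficulty comes from privacy. The hash of one share says nothing about the secret. To hash the secret, $z+1$ parties would seem to need a common hash function, and any common randomness supplied by the dealer is known to the adversary.

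*Related works:* Without privacy, Tamo, Ye and Barg [5] determined how many errors can be corrected from deterministic partial downloads. Their bound has the same factor of two, and they showed that list decoding removes it asymptotically. Choosing from a list with a short hash hidden from the adversary is an established method [6]–[8], also used in robust secret sharing [9]. We follow this plan in a setting where the dealer can hide nothing.

Two players with private coins can let a referee test the equality of their strings by sending a random row and a random column of an encoding. The resulting square-root cost is optimal [10]–[12]. Multiparty versions are studied in [13]–[15]. In particular, [15] obtains the exponent $1-1/p$ for a $p$-player coordination task in which the referee may abort but may not err. Our capacity-achieving linear scheme uses a $(z+1)$-player form of the row and column test. The lower bounds in these works concern other tasks, in which there is no dealer who designs the inputs. Our nonlinear scheme uses list recoverable codes [16].

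*Contributions:* We determine the download cost to first order. We then find the order of the excess for linear schemes, both at capacity and with unrestricted storage. The converse rests on a lemma about linear relations among independent random subspaces. Finally, for $k>2t+2z$, we give a capacity-achieving nonlinear scheme whose excess is exponentially smaller than that of any linear scheme. The following example shows the linear construction.

**Example 1.** Let $n=k=4$ and $t=z=1$, and let $q$ be a large prime. The secret consists of two polynomials $\mathbf s_1,\mathbf s_2$ over $\mathbb F_q$ in two variables, of degree less than $b$ in each. Thus $N=2b^2$. The dealer draws uniform polynomials $\mathbf r_1,\mathbf r_2$ of the same form, and party $i$ stores
$$\mathbf v_i=\mathbf r_1+i\,\mathbf s_1+i^2\mathbf s_2,\qquad X_i=\mathbf r_2+i\,\mathbf s_2 .$$
With deterministic responses, the user must download $4N$ symbols.

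Instead, party $i$ draws a uniform $\xi_i\in\mathbb F_q$ and sends $\mathbf v_i$, $\xi_i$, $X_i(\xi_i,\cdot)$ and $X_i(\cdot,\xi_i)$. Each triple of parties yields a candidate secret by interpolation. A wrong candidate has a wrong $\mathbf s_2$, because two of the three interpolated values are correct.

Each pair $i<j$ yields $X_j-X_i$ at the point $(\xi_i,\xi_j)$, and hence a claimed value of $\mathbf s_2(\xi_i,\xi_j)$. The user accepts a triple if all its pairs confirm its candidate. Every triple contains an honest pair, so the probability of error is at most $6b/q$. The download is $2N+O(\sqrt N)$.

## II. Problem Formulation

Fix integers $t,z\ge1$ and $n\ge k$ with
$$m\triangleq k-2t>z .$$
In the notation of [1], $t=z_w$ and $z=z_r$. The dealer encodes a secret $\mathbf s\in\mathbb F_q^N$ into shares $\mathbf w_1,\dots,\mathbf w_n\in\mathbb F_q^\alpha$. A *sharing* of $\mathbf s$ is a tuple of shares that has positive probability given $\mathbf s$.

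A user contacts $d$ parties, $k\le d\le n$, and the parties know $d$. An honest party $i$ sends one response $f_{i,d}(\mathbf w_i,R_i)\in\mathbb F_q^{\beta_d}$. The coins $R_i$ are independent of each other and of the dealer. There is no other communication.

The adversary knows the secret and all the dealer's randomness. It chooses at most $t$ parties and replaces their responses. It sees neither the coins nor the responses of the other parties.

*a) Perfect privacy:* The distribution of any $z$ shares does not depend on the secret.

*b) Resiliency:* For every sharing, every contacted set and every adversary, the user outputs the secret with probability at least $1-\varepsilon$. We assume $0<\varepsilon<1/2$.

*c) Communication efficiency:* The communication cost is $\mathrm{CC}(d)=d\beta_d$, and the *excess* is
$$\delta_d\triangleq\beta_d-\frac{N}{d-t-z}.$$
The read cost $\mathrm{RC}(d)$ is the expected number of stored symbols that $d$ honest parties read.

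A scheme is *linear* if the shares are linear functions of the secret and of a uniform random vector, and every $f_{i,d}(\cdot,R_i)$ is affine. The decoder is arbitrary.

Constants in asymptotic notation depend only on $n$. We call $N$ *admissible* if it is a multiple of $(n!)^2$. In the constructions, $\omega_1,\dots,\omega_n$ are distinct nonzero field elements.

## III. Main Results

*Arbitrary schemes:* For deterministic responses, the capacity is $(m-z)\alpha$ and the minimum cost is $\mathrm{CC}(d)=dN/(d-2t-z)$ [1]. Coins leave the capacity unchanged.

**Theorem 1.** *Every scheme satisfies $N\le(m-z)\alpha$ and $\delta_d\ge0$ for all $d$. If $N=(m-z)\alpha$, then $\mathrm{RC}(k)\ge(1-2\varepsilon)k\alpha$.*

A scheme *achieves capacity* if $N=(m-z)\alpha$.

*Linear schemes:* At capacity, the privacy threshold determines the order of the excess.

**Theorem 2.** *Let $\varepsilon\le 1/(n2^{n+4})$. Over any finite field and for every $k\le d\le n$:*

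1. *every capacity-achieving linear scheme has $\delta_d=\Omega(N^{z/(z+1)})$;*
2. *every linear scheme has $\delta_d=\Omega(\sqrt N)$, whatever its share size.*

*There is a constant $\gamma=\gamma(n)$ such that, for every $\varepsilon$, admissible $N$ and $q\ge\gamma N/\varepsilon$, each bound is attained up to a constant factor by a scheme of the stated kind, simultaneously for all $d$. The second scheme has $\alpha=O(N)$.*

Over such fields, Theorems 1 and 2 show that the minimum communication cost at capacity is
$$\mathrm{CC}(d)=(1+o(1))\,\frac{dN}{d-t-z}.$$
For the same secret length, this is the cost that [1] obtains against a limited-knowledge adversary. For small $\varepsilon$ and $d=k$, the read cost cannot fall with it, although the two costs coincide in [1].

*Nonlinear schemes:* The lower bounds of Theorem 2 fail without linearity.

**Theorem 3.** *Let $k>2t+2z$. There is a constant $\gamma=\gamma(n)$ such that, for every $\varepsilon$, admissible $N$ and $q\ge(N/\varepsilon)^\gamma$, some capacity-achieving scheme has*
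$$\delta_d=O\big(\log N\cdot\log(1/\varepsilon)\big)\qquad\text{for all } k\le d\le n .$$

One component of this scheme is obtained by random coding. We make no claim about its computational cost.

## IV. Subspace Representation

In a linear scheme, let $\mathbf x$ be the vector formed by the secret and the dealer's randomness. We represent a linear function of $\mathbf x$ by the span of its coordinates in the dual space. The secret gives a space $\mathcal S$ of dimension $N$, and share $i$ gives a space $\mathcal W_i$. The linear part of response $i$ gives a random subspace $V_i=V_i(R_i)\subseteq\mathcal W_i$ of dimension at most $\beta_d$.

A set in the subscript denotes a sum, as in $V_J=\sum_{i\in J}V_i$. We write $\dim(A\mid B)=\dim(A+B)-\dim B$. Privacy implies
$$\dim(\mathcal S\mid\mathcal W_Z)=N\qquad\text{for } |Z|=z. \tag{1}$$

The checks available to the user are the linear relations among the responses. The next lemma confines such relations to a small space that is known in advance.

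**Lemma 1.** *Let $1\le r<d$ and $c\ge0$. Let $\mathcal R$ be a subspace of a direct sum $E_1\oplus\dots\oplus E_d$ of finite vector spaces. Suppose that, for each $J\subseteq[d]$ of size $r$, the elements of $\mathcal R$ supported on $J$ form a space of dimension at most $dc$. Let $G_i\subseteq E_i$ be independent random subspaces of dimension at most $c$. Then for every integer $T\ge1$ there is a fixed subspace $\mathcal B\subseteq\mathcal R$ with*
$$\dim\mathcal B\le2^ddTc,\qquad \Pr\Big(\mathcal R\cap\bigoplus_iG_i\not\subseteq\mathcal B\Big)\le\frac{2^ddc}{T^r}.$$

*Proof.* Take independent copies $G_i^1,\dots,G_i^T$ of each $G_i$. For $\mathbf e\in[T]^d$, put $\mathcal G(\mathbf e)=\mathcal R\cap\bigoplus_iG_i^{e_i}$. Call coordinate $i$ of $\mathbf e$ *fresh* if $e_i=T$. Define
$$\mathcal B=\sum_{|J|=r}\ \mathcal R\cap\Big(\bigoplus_{i\in J}E_i\ \oplus\ \bigoplus_{i\notin J}\ \sum_{e<T}G_i^e\Big).$$
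Projecting a summand to the coordinates outside $J$ shows that its dimension is at most $dc+d(T-1)c$. This gives the bound on $\dim\mathcal B$. The space $\mathcal B$ is independent of $(G_i^T)_i$, and it contains $\mathcal G(\mathbf e)$ whenever $\mathbf e$ has at most $r$ fresh coordinates.

Fix $I\subseteq[d]$. For $\mathbf a\in[T]^I$, let the *block* $\mathcal G_I(\mathbf a)$ be the sum of all $\mathcal G(\mathbf e)$ such that $\mathbf e$ equals $\mathbf a$ on $I$ and has no fresh coordinate outside $I$. Call a block *essential* if it is not contained in the sum of the other blocks of $I$.

Choose from each essential block a vector outside the sum of the other blocks. These vectors are linearly independent and lie in $\bigoplus_i\sum_{e\le T}G_i^e$. Hence at most $dTc$ blocks of $I$ are essential. Permuting the copies of each $G_i$, $i\in I$, preserves the distribution and acts transitively on the blocks. Therefore
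$$\Pr\big(\mathcal G_I(T,\dots,T)\text{ is essential}\big)\le dTc/T^{|I|}. \tag{2}$$

Suppose that $\mathcal G(T,\dots,T)\not\subseteq\mathcal B$. Among all $\mathbf e$ with $\mathcal G(\mathbf e)\not\subseteq\mathcal B$, choose one with the fewest fresh coordinates, and let $I$ be the set of these coordinates. Then $|I|\ge r+1$. The block $\mathcal G_I(T,\dots,T)$ is not contained in $\mathcal B$, while by minimality every other block of $I$ is. So this block is essential.

By (2) and a union bound over $I$, this happens with probability at most $2^ddc/T^r$. It remains to fix the copies with $e<T$ so that the conditional probability obeys the same bound. ∎

## V. Converses

### A. Arbitrary Schemes

We prove Theorem 1.

*a) Capacity:* Split $k$ contacted parties into sets $M,A,A'$ of sizes $m,t,t$. Let $\mathbf w,\mathbf w'$ be sharings of different secrets. In one experiment, $\mathbf w$ is stored and the corrupted set $A$ responds as if it held $\mathbf w'$. In another, $\mathbf w'$ is stored and the corrupted set $A'$ responds as if it held $\mathbf w$.

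Use the same coins in both experiments. Whenever $M$ gives the same responses, the user errs in at least one of them. Thus
$$\Pr(M\text{ responds identically on }\mathbf w\text{ and }\mathbf w')\le2\varepsilon<1. \tag{3}$$
In particular, any $m$ shares determine the secret.

Fix $\mathbf w$ and a set $Z\subset M$ of size $z$. By privacy, every secret has a sharing that agrees with $\mathbf w$ on $Z$. Choose one for each secret, including $\mathbf w$ itself. These $q^N$ sharings are distinct on $M\setminus Z$, so $N\le(m-z)\alpha$.

*b) Read cost:* If equality holds, these sharings take every possible value on $M\setminus Z$. The set $Z$ can avoid any given party of $M$. Hence changing any one symbol of $\mathbf w$ within $M$ gives the restriction to $M$ of a sharing of another secret. If the owner of that symbol does not read it, the responses of $M$ are unchanged. By (3), every stored symbol is read with probability at least $1-2\varepsilon$.

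Repeating such changes also shows that
$$\text{at capacity, any $m$ shares take all values in }\mathbb F_q^{m\alpha}. \tag{4}$$

*c) Minimum download:* This is the usual counting bound [2], [3]. Let the secret be uniform and let $t$ of the $d$ parties send zeros. The responses of $z$ other parties are independent of the secret. Given these responses and any coins of the user, the output takes at most $q^{(d-t-z)\beta_d}$ values. Hence $1/2<q^{(d-t-z)\beta_d-N}$. The exponent is an integer, so it is nonnegative. ∎

### B. Linear Schemes

Let $1\le r\le z$, and suppose that any $r$ of the spaces $\mathcal W_i$ are linearly independent. We prove that
$$\delta_d=\Omega(N^{r/(r+1)}).$$
The assumption always holds for $r=1$. By (4), it holds for $r=z$ at capacity. This gives both lower bounds of Theorem 2.

Let the contacted parties be $[d]$ and let $\mathbf x$ be uniform. Put
$$h=d-t,\qquad\beta=\beta_d,\qquad c=(h-z)\beta-N=(h-z)\delta_d .$$
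By Theorem 1, $c$ is a nonnegative integer.

*a) The responses are almost deterministic:* Call a vector of coins *good* if $\mathcal S\subseteq V_H$ for every $H\subseteq[d]$ of size $h$. If the parties outside $H$ send zeros and $\mathcal S\not\subseteq V_H$, some linear form in the secret is uniform given the responses and coins. The user then errs with probability at least $1/2$. So the coins fail to be good with probability at most $2^{d+1}\varepsilon\le1/(8d)$.

Consider good coins, a set $Z$ of size $z$, a party $j\notin Z$, and $F\in\{V_Z,\mathcal W_Z\}$. Adding $h-z-1$ more response spaces to $F+V_j$ gives a space that contains $\mathcal S$. With (1), this yields
$$\dim(V_j\mid F)-\dim(V_j\mid F+\mathcal S)=\dim(\mathcal S\mid F)-\dim(\mathcal S\mid F+V_j)\ge N-(h-z-1)\beta=\beta-c .$$
Since $\dim V_j\le\beta$, we obtain
$$\dim(V_j\mid\mathcal W_Z)\ge\beta-c,\qquad\dim(V_j\mid V_Z+\mathcal S)\le c. \tag{5}$$

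Given a reference vector of coins $R^0$, call a value of $R_j$ *typical* if substituting it for $R_j^0$ gives a good vector. When $R^0$ is an independent copy of the coins, the expectation of $\sum_j\Pr(R_j\text{ is not typical})$ is at most $1/8$. Moreover, $R^0$ is good with probability at least $1/2$. We can therefore fix a good $R^0$ for which
$$\Pr(\text{some }R_j\text{ is not typical})\le1/4. \tag{6}$$

Let $U_j=V_j(R_j^0)$ and $\mathcal C=\mathcal S+U_{[d]}$. By (5),
$$\dim\mathcal C\le N+z\beta+(d-z)c,\qquad \dim(V_j\mid\mathcal C)\le c\ \text{ for typical }R_j .$$

*b) Small sets of parties have few relations:* Let $J\subseteq Z$ with $|Z|=z$. Add to $\mathcal W_J$ the spaces $U_j$, $j\in Z\setminus J$, one at a time, and then add $\mathcal S$. By (5) and (1),
$$\dim(\mathcal C\mid\mathcal W_J)\ge(z-|J|)(\beta-c)+N .$$
Subtracting this from the bound on $\dim\mathcal C$ gives
$$\dim(\mathcal C\cap\mathcal W_J)\le|J|\beta+(d-|J|)c. \tag{7}$$
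In particular, the space $\mathcal C_j=\mathcal C\cap\mathcal W_j$, which contains $U_j$, satisfies $\beta-c\le\dim\mathcal C_j\le\beta+dc$.

Let $E_j=(\mathcal W_j+\mathcal C)/\mathcal C$, and let $\mathcal R\subseteq\bigoplus_jE_j$ consist of the tuples whose sum is zero. For $|J|=r$, the spaces $\mathcal W_j$, $j\in J$, are independent. So the elements of $\mathcal R$ supported on $J$ form a space of dimension
$$\dim(\mathcal C\cap\mathcal W_J)-\sum_{j\in J}\dim\mathcal C_j\le dc,$$
where the inequality follows from (7).

Let $G_j$ be the image of $V_j$ in $E_j$ if $R_j$ is typical, and zero otherwise. Apply Lemma 1 with the least $T\ge1$ such that $T^r\ge2^{d+2}dc$. Let $B_j\subseteq\mathcal W_j$ be the preimage of the $j$th projection of $\mathcal B$. The spaces $B_j$ do not depend on the coins, and
$$\dim B_j\le\dim\mathcal C_j+\dim\mathcal B\le\beta+2^{d+1}dTc. \tag{8}$$
By Lemma 1 and (6), the following holds with probability at least $1/2$:
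$$\text{if }v_j\in V_j\text{ for all }j\text{ and }\textstyle\sum_jv_j\in\mathcal S,\text{ then }v_j\in B_j\text{ for all }j. \tag{9}$$

*c) The attack:* Split $[d]$ into sets $M,A,A'$ of sizes $d-2t,t,t$. We claim that $\mathcal S\subseteq B_M$.

Otherwise there is a vector $\Delta$ that is annihilated by $B_M$ and has a nonzero secret part. For coins $R$ that satisfy (9), consider the map
$$\sigma+\sum_jv_j\ \longmapsto\ \sigma(\Delta)+\sum_{j\notin M}v_j(\Delta),\qquad\sigma\in\mathcal S,\ v_j\in V_j .$$
It is well defined. Indeed, if $\sigma+\sum_jv_j=0$, the value equals $-\sum_{j\in M}v_j(\Delta)$, which vanishes by (9). Extending this linear map to the whole dual space gives a vector $\Delta_R$. This vector is annihilated by $V_M$, and it agrees with $\Delta$ on $\mathcal S$ and on $V_j$ for $j\notin M$. For other coins, set $\Delta_R=0$.

Consider two attacks. In the first, each party $j\in A$ adds $\mathbf w_j(\Delta)$ to its share and then follows the protocol. In the second, each party $j\in A'$ subtracts $\mathbf w_j(\Delta)$ and then follows the protocol. Neither attack uses the honest coins.

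When (9) holds, the first attack on $\mathbf x$ and the second attack on $\mathbf x+\Delta_R$ produce identical responses from different secrets. The map $(\mathbf x,R)\mapsto(\mathbf x+\Delta_R,R)$ preserves the distribution. So the two error probabilities sum to at least $1/2$, contrary to $\varepsilon<1/4$. This proves the claim.

*d) The bound:* Take $Z\subset M$ of size $z$. By (1), (8) and the claim,
$$(h-z)\beta-c=N\le\sum_{j\in M\setminus Z}\dim B_j\le(h-t-z)(\beta+2^{d+1}dTc).$$
Hence $N/d\le t\beta\le2^{d+2}d^2Tc$. This forces $c\ge1$, and so $T=O(c^{1/r})$. Therefore $N=O(c^{1+1/r})$, as required. ∎

## VI. Achievability

### A. Reduction to Selection from a List

A *selector* of length $L$ is a method of sharing a vector $D\in\mathbb F_q^L$ among the $n$ parties, with three properties.

1. Each share has $L/(m-z)$ symbols.
2. The distribution of any $z$ shares does not depend on $D$.
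3. Each party computes a *sketch* from its share and its coins. Given the sketches of any $k$ parties, at most $t$ of them corrupted, and a list of at most $2^n$ vectors that contains $D$, the user finds $D$ with probability at least $1-\varepsilon$.

In the third property, the sharing, the list and the corrupted sketches are arbitrary, but are fixed before the honest coins are tossed. The user replaces a malformed sketch by a fixed well-formed one.

**Lemma 2.** *Let $N$ be admissible, $q>3^n$ and $L=tN/(k-t-z)$. A selector of length $L$ with sketches of $\delta$ symbols gives a capacity-achieving scheme with $\delta_d=\delta$ for all $d$. The scheme is linear if the selector is.*

*Proof.* We use the universal Staircase code of [4] with threshold $k-t$. For $q>n$ and admissible $N$, this is a linear scheme that is private against $z$ parties and has shares of $\alpha_1=N/(k-t-z)$ symbols. For every $k-t\le h\le n$, each share has $N/(h-z)$ designated symbols. The secret is a linear function $\mathrm{Dec}_H$ of the designated symbols of any set $H$ of $h$ parties.

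For $A\subseteq H$ with $|A|\le t$, let $\mathcal E_{H,A}$ be the image under $\mathrm{Dec}_H$ of all inputs supported on $A$. There are at most $3^n$ such spaces, each of dimension at most $t\alpha_1=L$. A uniform linear map $\Lambda:\mathbb F_q^N\to\mathbb F_q^L$ fails to be injective on a given one with probability less than $1/(q-1)$. Fix a map $\Lambda$ that is injective on all of them.

The dealer shares $\mathbf s$ with the Staircase code and, independently, shares $D=\Lambda\mathbf s$ with the selector. This preserves privacy. The share size is
$$\alpha_1+\frac{t\alpha_1}{m-z}=\frac N{m-z}.$$

Each contacted party sends its sketch and its designated symbols for $h=d-t$. For every set $H$ of $d-t$ contacted parties, the user applies $\mathrm{Dec}_H$ and obtains a candidate $\mathbf s_H$. One candidate is correct, and none depends on the honest coins.

We have $\mathbf s_H-\mathbf s\in\mathcal E_{H,A}$, where $A$ is the corrupted part of $H$. So $\Lambda\mathbf s_H=D$ only if $\mathbf s_H=\mathbf s$. The user runs the selector on the list $\{\Lambda\mathbf s_H\}$, with $k$ of the sketches, and outputs a corresponding candidate. ∎

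For admissible $N$, this length $L$ is less than $N$ and is a multiple of $m(m-z)$.

### B. A Linear Selector

Let $a=L/(m-z)$ and $b=\lceil a^{1/(z+1)}\rceil$. Identify $\mathbb F_q^a$ with a space of polynomials in $x_0,\dots,x_z$ of degree less than $b$ in each variable. Split $D$ into $D_z,\dots,D_{m-1}\in\mathbb F_q^a$, and put $P_D(y)=\sum_{l=z}^{m-1}D_ly^l$.

The dealer draws a uniform polynomial $K(y)$ of degree less than $z$ with coefficients in $\mathbb F_q^a$. Party $i$ stores $X_i=K(\omega_i)+P_D(\omega_i)$. Any $z$ shares are jointly uniform.

The sketch of party $i$ consists of a uniform $\xi_i\in\mathbb F_q$ and the $z+1$ restrictions $X_i|_{x_l=\xi_i}$. Its length is $1+(z+1)b^z=O(N^{z/(z+1)})$.

For $J=\{i_0<\dots<i_z\}$, the user can evaluate each $X_i$, $i\in J$, at the point $\boldsymbol\xi_J=(\xi_{i_0},\dots,\xi_{i_z})$. Put $\lambda_{J,i}=\prod_{j\in J\setminus\{i\}}(\omega_i-\omega_j)^{-1}$. Values at the points $\omega_i$, $i\in J$, lie on a polynomial of degree less than $z$ exactly when their sum with these weights is zero. Say that $J$ *confirms* $D'$ if
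$$\sum_{i\in J}\lambda_{J,i}\big(X_i-P_{D'}(\omega_i)\big) \tag{10}$$
vanishes at $\boldsymbol\xi_J$. The user outputs a member of the list that is confirmed by every $(z+1)$-subset of some $k-t$ parties. The true $D$ has this property.

Any $k-t$ parties include $m$ honest ones. For $D'\ne D$, the degree of $P_D-P_{D'}$ is between $z$ and $m-1$. So its values at these $m$ parties do not lie on a polynomial of degree less than $z$. Hence (10) is a nonzero polynomial for some set $J$ of these parties.

For an honest $J$, the point $\boldsymbol\xi_J$ is uniform. By the Schwartz–Zippel lemma and a union bound over $J$ and $D'$, the error is at most $4^n(z+1)b/q$. With Lemma 2, this attains the first bound of Theorem 2. The scheme that attains the second is in the Appendix. ∎

### C. A Nonlinear Selector

We prove Theorem 3, so $m\ge2z+1$. View $D$ as a polynomial in one variable of degree less than $L$.

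The parties store masked evaluations of $D$, arranged in levels of increasing size. A user who knows the key of a level can check a few random evaluations from it. To survive this check, a false candidate $D'$ must agree with $D$ at most evaluation points of that level. We let these points encode the key of the next level. The user holds both $D$ and $D'$, and recovers that key from the roots of their difference.

*a) Levels and keys:* Write $L=m(m-z)u$. Split $u=u_0+\dots+u_\ell$ into positive integers with
$$u_0\le4z,\qquad u_{j+1}\le\Big(1+\frac1{4z}\Big)u_j,\qquad\ell=O(\log N).$$
To do so, start from $4z$, iterate $u_{j+1}=u_j+\lfloor u_j/(4z)\rfloor$, and truncate the last term.

The key $K_j$ of level $j$ consists of $u_j$ uniform polynomials of degree less than $zm$. All these polynomials are independent. Assign $m$ field elements to each party, with all $nm$ elements distinct.

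The values of $K_j$ at the first $z$ elements of party $i$ form its *piece* $\boldsymbol\kappa_{ij}\in\mathbb F_q^{zu_j}$. The values at its other elements form its *mask* $\boldsymbol\mu_{ij}\in\mathbb F_q^{g_j}$, where $g_j=(m-z)u_j$. By interpolation, the pieces of any $m$ parties determine $K_j$, and the pieces and masks of any $z$ parties are jointly uniform.

*b) Evaluation points:* There are at most $nL$ triples $(i,j,e)$ with $e\in[g_j]$. Assign to them disjoint sets $\Omega_{ije}\subset\mathbb F_q$ of size $\lfloor q/(nL)\rfloor$. Put
$$\eta=\frac1{4(z+1)},\qquad\Gamma=\lceil L\log_2q\rceil .$$
A polynomial *nearly vanishes* on a tuple of points if at least a fraction $1-\eta$ of them are its roots.

**Lemma 3.** *Let $q^\eta\ge2nL^2$. For each $i$ and each $j<\ell$, there is a map*
$$\mathrm{Enc}_{ij}:\mathbb F_q^{zu_{j+1}}\to\prod_{e\in[g_j]}\Omega_{ije}$$
*such that every nonzero polynomial of degree less than $L$ nearly vanishes on $\mathrm{Enc}_{ij}(\boldsymbol\kappa)$ for fewer than $\Gamma$ inputs $\boldsymbol\kappa$.*

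*Proof.* Choose all values of the map independently and uniformly, and fix a nonzero polynomial. Each point is a root with probability at most $2nL^2/q\le q^{-(1-\eta)}$. So the polynomial nearly vanishes on a given encoding with probability at most
$$2^{g_j}q^{-(1-\eta)^2g_j}\le2^{g_j}q^{-(1-2\eta)g_j}.$$
Since $m-z\ge z+1$, we have
$$zu_{j+1}\le\frac{z+1/4}{z+1}\,g_j=(1-3\eta)g_j. \tag{11}$$
The expected number of such inputs is therefore at most $(2q^{-\eta})^{g_j}\le1/2$. By independence, there are $\Gamma$ or more with probability at most $2^{-\Gamma}\le q^{-L}$. A union bound over the $q^L-1$ nonzero polynomials completes the proof. ∎

*c) Shares:* For $j<\ell$, the points of party $i$ at level $j$ are $\boldsymbol\rho_{ij}=\mathrm{Enc}_{ij}(\boldsymbol\kappa_{i,j+1})$. For $j=\ell$, fix any $\boldsymbol\rho_{i\ell}\in\prod_e\Omega_{i\ell e}$. Party $i$ stores its pieces and the *tags*
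$$\boldsymbol\theta_{ij}=D(\boldsymbol\rho_{ij})+\boldsymbol\mu_{ij},\qquad 0\le j\le\ell,$$
where $D$ is applied to each coordinate. This makes $mu=L/(m-z)$ symbols.

For fixed $D$, the shares of $z$ parties arise from their pieces and masks by adding a function of the pieces to the masks. This map is a bijection. So these shares are uniform for every $D$, which proves privacy.

*d) Sketches:* Party $i$ draws a uniform $\xi_i\in\mathbb F_q$. Its *fingerprint* of a vector $\mathbf a$ is $\sum_la_l\xi_i^{\,l-1}$. Two fixed distinct vectors of the same length, at most $L$, have equal fingerprints with probability at most $L/q$. The sketch consists of:

- the element $\xi_i$ and the piece $\boldsymbol\kappa_{i0}$;
- the fingerprints of $\boldsymbol\kappa_{i1},\dots,\boldsymbol\kappa_{i\ell}$ and of the whole share;
- for each $j<\ell$, the samples $(\rho_{ije},\theta_{ije})$ for $\tau$ independent uniform indices $e\in[g_j]$.

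The point $\rho_{ije}$ identifies its index $e$. We take $\tau=\lceil\eta^{-1}\ln(n2^{n+1}/\varepsilon)\rceil$, so the sketch has $O(\log N\cdot\log(1/\varepsilon))$ symbols.

*e) Decoding:* The user proceeds in three steps.

1. It finds the key of level $0$ that agrees with at least $k-t$ received pieces. These include $m$ honest pieces, so this key is $K_0$. Level $0$ is now *open*.
2. For each level $j\ge1$ and party $i$, it collects all $\boldsymbol\kappa$ such that the difference of two distinct members of the list nearly vanishes on $\mathrm{Enc}_{i,j-1}(\boldsymbol\kappa)$. It forms *trial keys* by interpolating one collected piece from each of $m$ parties, in all possible ways. If a trial key matches the level-$j$ fingerprints of at least $k-t$ parties, level $j$ is opened with that key.
3. Party $i$ *objects* to a candidate $D'$ if one of its samples at an open level violates $\theta_{ije}=D'(\rho_{ije})+\mu_{ije}$. If all levels are open, it also objects when its share fingerprint disagrees with the share computed from $D'$ and the keys. The user outputs a candidate to which at most $t$ parties object.

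*f) Probability of error:* By Lemma 3, each level has at most $2^n(4^n\Gamma)^m$ trial keys. They depend only on the list, so they are independent of the honest coins.

A wrong key gives the correct piece to at most $m-1$ parties. To match $k-t$ fingerprints, it needs a fingerprint collision at an honest party. Hence some level is opened with a wrong key with probability at most
$$\ell\,2^n(4^n\Gamma)^m\,nL/q. \tag{12}$$
Outside this event, no honest party objects to $D$.

Now fix $D'\ne D$ in the list. Call an honest party $i$ *fooled* at level $j<\ell$ if $D-D'$ nearly vanishes on $\boldsymbol\rho_{ij}$. This does not depend on the coins. If $m$ honest parties are fooled at level $j$, their true pieces of $K_{j+1}$ are collected in step 2. Then $K_{j+1}$ is a trial key, and level $j+1$ is opened. There are two cases.

*Case 1: at some level $j<\ell$, fewer than $m$ honest parties are fooled.* The first such level is open. At that level, at least $k-t-(m-1)=t+1$ honest parties are not fooled. Each of them samples a point where $D'\ne D$, except with probability at most $(1-\eta)^\tau$.

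*Case 2: there is no such level.* Then all levels are open. With the true keys, $D$ and $D'$ give the same share to at most $m-1$ parties, since otherwise $D-D'$ would have $m(m-z)u=L$ distinct roots. So at least $t+1$ honest shares differ. For each of them the fingerprints differ too, except with probability at most $L/q$.

In both cases, outside these exceptional events, more than $t$ parties object to $D'$. The total error is at most the sum of (12) and
$$n2^n\big((1-\eta)^\tau+L/q\big).$$
The term with $\tau$ is at most $\varepsilon/2$. The other terms are $O(N^{m+2}(\log q)^m/q)$. If $q\ge(N/\varepsilon)^\gamma$ and $\gamma$ is large enough, they sum to at most $\varepsilon/2$, and the conditions on $q$ in Lemmas 2 and 3 hold. Theorem 3 follows from Lemma 2. ∎

## VII. Conclusion

We considered an adversary who knows all the shares but does not see the honest responses. Each corrupted party still counts twice in the capacity. With private coins and large fields, it counts only once in the leading term of the download. For small constant error, the least excess of linear schemes is $\Theta(N^{z/(z+1)})$ at capacity and $\Theta(\sqrt N)$ with unrestricted storage. For $k>2t+2z$, a nonlinear scheme achieves capacity with excess $O(\log N)$.

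*Open problem:* We do not know the least excess of nonlinear schemes for $2t+z<k\le2t+2z$. The assumption $k>2t+2z$ enters only through (11), where it lets the $m-z$ evaluation points in each unit carry more than $z$ key symbols. Is there a polynomial lower bound once this growth is impossible?

## References

[1] R. Bitar and S. Jaggi, "Communication efficient secret sharing in the presence of malicious adversary," arXiv:2002.03374, 2020.

[2] H. Wang and D. S. Wong, "On secret reconstruction in secret sharing schemes," *IEEE Trans. Inf. Theory*, vol. 54, no. 1, 2008.

[3] W. Huang, M. Langberg, J. Kliewer, and J. Bruck, "Communication efficient secret sharing," *IEEE Trans. Inf. Theory*, vol. 62, no. 12, 2016.

[4] R. Bitar and S. El Rouayheb, "Staircase codes for secret sharing with optimal communication and read overheads," *IEEE Trans. Inf. Theory*, vol. 64, no. 2, 2018.

[5] I. Tamo, M. Ye, and A. Barg, "Error correction based on partial information," arXiv:1701.06969.

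[6] V. Guruswami, "List decoding with side information," in *CCC*, 2003.

[7] M. Langberg, "Private codes or succinct random codes that are (almost) perfect," in *FOCS*, 2004.

[8] S. Jaggi, M. Langberg, S. Katti, T. Ho, D. Katabi, M. Médard, and M. Effros, "Resilient network coding in the presence of Byzantine adversaries," *IEEE Trans. Inf. Theory*, vol. 54, no. 6, 2008.

[9] R. Cramer, I. Damgård, N. Döttling, S. Fehr, and G. Spini, "Linear secret sharing schemes from error correcting codes and universal hash functions," in *EUROCRYPT*, 2015.

[10] A. Ambainis, "Communication complexity in a 3-computer model," *Algorithmica*, vol. 16, 1996.

[11] I. Newman and M. Szegedy, "Public vs. private coin flips in one round communication games," in *STOC*, 1996.

[12] L. Babai and P. Kimmel, "Randomized simultaneous messages: Solution of a problem of Yao in communication complexity," in *CCC*, 1997.

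[13] O. Fischer, R. Oshman, and U. Zwick, "Public vs. private randomness in simultaneous multi-party communication complexity," in *SIROCCO*, 2016.

[14] D. Gavinsky, T. Ito, and G. Wang, "Shared randomness and quantum communication in the multi-party model," in *CCC*, 2013.

[15] P. Montealegre, I. Rapaport, and J. Valenzuela, "On the limits of quantum multiparty simultaneous communication," arXiv:2609.10289, 2026.

[16] V. Guruswami and P. Indyk, "Expander-based constructions of efficiently decodable codes," in *FOCS*, 2001.

[17] M. Ben-Or, S. Goldwasser, and A. Wigderson, "Completeness theorems for non-cryptographic fault-tolerant distributed computation," in *STOC*, 1988.

## Appendix

We give a linear scheme with $\alpha=O(N)$ and $\delta_d=O(\sqrt N)$, which completes the proof of Theorem 2. The shares are themselves shared, as in verifiable secret sharing [17]. The dealer performs the following construction independently for each $d$.

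*Shares.* Let $a=N/(d-t-z)$ and $b=\lceil\sqrt a\,\rceil$. Identify $\mathbb F_q^a$ with a space of polynomials in $x_0,x_1$ of degree less than $b$ in each variable. Let $F(y)$ have degree less than $d-t$ and coefficients in $\mathbb F_q^a$. Its $z$ lowest coefficients are uniform, and the others form the secret.

For each $j$, draw independently a uniform polynomial $Q_j(y)$ of degree at most $z$, with coefficients in $\mathbb F_q^a$ and $Q_j(0)=F(\omega_j)$. Party $i$ stores $Q_i$ and all the values $Q_j(\omega_i)$.

A set of $z$ parties sees $z$ values of $F$, which are uniform, and its own random polynomials through these values. It also sees $z$ evaluations of each other $Q_j$, which are uniform and independent of the rest. This proves privacy.

*Responses.* Party $i$ draws independent uniform $\xi_i,\zeta_i\in\mathbb F_q$. It sends these two elements, the value $F(\omega_i)$, its *row* $Q_i(y)|_{x_0=\xi_i}$, and the *columns* $Q_j(\omega_i)|_{x_1=\zeta_i}$ for all $j$. The excess is $2+(z+1+n)b$.

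*Decoding.* Party $i$ *confirms* the row of party $j$ if that row, evaluated at $(y,x_1)=(\omega_i,\zeta_i)$, equals the $j$th column of party $i$ at $x_0=\xi_j$. A row is *trusted* if at least $d-t$ parties confirm it. Every honest row is trusted.

The user interpolates a candidate $F'$ from each set of $d-t$ received values. It keeps $F'$ if, for every trusted row $j$, that row at $y=0$ equals $F'(\omega_j)|_{x_0=\xi_j}$. It reads the secret from a kept candidate.

*Probability of error.* Call a row wrong if it differs from the true restriction at the announced $\xi_j$. A wrong row equals the true one, as a polynomial in $x_1$, for at most $z$ of the values $y=\omega_i$. To be trusted it needs at least $d-2t>z$ honest confirmations. So some honest $\zeta_i$ must be a root of a fixed nonzero polynomial of degree less than $b$. Except with probability $n^2b/q$, all trusted rows are therefore correct and $F$ is kept.

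A candidate $F'\ne F$ differs from $F$ at $\omega_j$ for some honest $j$, because there are at least $d-t$ honest parties. The candidate does not depend on $\xi_j$, so it is kept with probability at most $b/q$. The total error is at most $(n^2+2^n)b/q$. ∎
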